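# Regression with Comparisons: The Value of Ordinal Information for Every Function Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Balakrishnan, Singh and Dubrawski showed that a ranking of the unlabeled sample reduces the label term in the risk of Hölder regression to $m^{-2/3}$ in every dimension. We determine what ordinal information is worth for every bounded function class. The learner has $n$ samples, $m$ noisy labels, and $N$ random comparisons that are subject to both bounded and adversarial noise. We give one formula for the distribution-free minimax risk, valid up to logarithmic factors and an additive $1/m$. It is expressed through *ladders*, which are shattered sets that also record the levels at which shattering occurs. This refinement is necessary: classes with identical fat-shattering dimensions and covering numbers can have polynomially different risks. A single estimator attains the bound without knowing the noise levels and tolerates misspecification. As applications we obtain the rates for Hölder classes and for norm-bounded linear predictors in infinite dimension.

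## 1 Introduction

A label reports the value of a regression function through a constant amount of noise. A comparison reports no value, but it can resolve differences far below that noise. Xu et al. (2018) showed that the two complement each other. For $s$-Hölder functions on $[0,1]^d$ with $s\le1$, and a design density bounded above and below, $m$ labels and a ranking of $n$ points give mean squared error (MSE) $\widetilde O(m^{-2/3}+n^{-2s/d})$. Labels alone give $m^{-2s/(2s+d)}$.

Their analysis uses nearest neighbors for Hölder functions and log-concave geometry for linear ones. Many problems fit neither setting.

**Example 1: Scoring with learned features.** A quality score is modeled by a norm-bounded linear function of a very long feature vector, whose distribution is unknown. How many ratings can be replaced by side-by-side judgments?

**Example 2: Graded outcomes.** A function has very complicated level sets but takes only a few values. The number of labels should depend on the number of values, and the number of comparisons on the level sets. Standard complexity measures do not separate these quantities.

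We therefore ask the general question. Given an arbitrary function class and a supply of comparisons of given size and quality, what is the best achievable risk?

### 1.1 Our Contributions

A *ladder* of gap $\gamma$, size $D$ and height $k$ is a set of $D$ points shattered inside disjoint intervals of length $\gamma$, with at most $D/k$ points per interval (Definition 1). Suppose that $\nu n^2$ pairs may be corrupted, and put

$$
\Phi=\sup_{\text{ladders}}\ \min\left\{\gamma^2,\ \ \frac Dm,\ \ \frac km+\gamma^2\left(\frac Dn+\sqrt{k\Big(\nu+\frac DN\Big)}\right)\right\}. \tag{1}
$$

Write $\ell=\log(en)$ throughout.

- For every class of $[0,1]$-valued functions, the minimax risk satisfies
$$\frac{c\,\Phi}{\ell}-\frac1m\ \le\ \mathfrak M\ \le\ C\ell^7\Phi .$$
The constants do not depend on the class, and the term $1/m$ can be dropped for convex classes (Theorems 2 and 3).
- Plentiful comparisons replace the *size* of a ladder by its *height* in the cost of labels. Heights are $O(1/\gamma)$, so the label term is then $\widetilde O(m^{-2/3})$ for every class (Corollary 4).
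- For Hölder classes, we improve the term $\sqrt\nu$ of Xu et al. to $(\nu^d/m^{3s})^{1/(2d+3s)}$. The bound holds for every design and is optimal in the worst case over designs.
- For norm-bounded linear predictors in Hilbert space, the rate is
$$m^{-2/3}+\min\{m^{-1/2},\ \nu^{2/7}m^{-3/7}+m^{-1/5}N^{-2/5}\}.$$

These results are information-theoretic. The estimator is not computationally efficient.

### 1.2 Related Work

The closest work is Xu et al. (2018), from which we take the problem, the noise models, and the use of order-preserving perturbations in lower bounds. For classification with comparisons, Kane et al. (2017) introduced the inference dimension, and Xu et al. (2017) studied adversarial comparison noise. These papers concern adaptive queries and the recovery of signs. Other work predicts comparisons (Clémençon et al., 2008; Balcan et al., 2016) or sorts a fixed set of items (Braverman and Mossel, 2009). We know of no earlier characterization of regression from labels and comparisons over general classes.

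With noisy labels alone, learnability is governed by the fat-shattering dimension (Kearns and Schapire, 1994; Bartlett et al., 1996; Alon et al., 1997), and rates by metric entropy (Yang and Barron, 1999). Attias et al. (2023) characterize learnability from exact labels. Ladders are related to the scaled Natarajan dimension of Simon (1997). What is new in them is the limit on the number of points at each level.

Our combinatorial lemma builds on the disambiguation argument of Alon et al. (2021), which halves the number of shattered sets at each mistake. We add a separate capacity for each level. The estimator also uses residual fitting as in boosting (Friedman, 2001), selection by pairwise tests (Birgé, 2006), and complexity regularization (Barron, 1991). The heavy atom in our lower bound goes back to Ehrenfeucht et al. (1989).

Section 2 states the general bounds, Section 3 evaluates them, and Section 4 discusses open directions. Complete proofs are in the Appendix.

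## 2 Regression over General Classes with Ordinal Information

### 2.1 Background and Problem Setup

Let $\mathcal F$ be a nonempty class of functions $\mathcal X\to[0,1]$. We adopt the usual measurability conventions, which hold for instance if $\mathcal F$ is countable. The sample $\mathcal U=(X_1,\dots,X_n)$, $n\ge2$, is i.i.d. from an unknown distribution $P$. There are two forms of supervision about the regression function $f$.

1. **Classical supervision.** For a uniformly random $\mathcal L\subseteq[n]$ of size $m$, with $1\le m\le n$, we observe $y_i=f(X_i)+\epsilon_i$ for $i\in\mathcal L$. The $\epsilon_i$ are independent standard Gaussians.

2. **Ordinal supervision.** Given $\mathcal U$, each pair independently receives an answer $Z^0_{ij}=-Z^0_{ji}\in\{\pm1\}$. For a constant $\lambda\in(0,1/2]$,
$$\mathbb P(Z^0_{ij}=1\mid\mathcal U)\ge\tfrac12+\lambda\quad\text{whenever } f(X_i)>f(X_j).$$
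Ties may be answered arbitrarily. An adversary who sees $f$, $\mathcal U$ and $Z^0$ then changes the answers on at most $\nu n^2$ pairs, producing $Z$. We observe $Z$ on a uniformly random set of $N$ pairs, where $0\le N\le\binom n2$.

The observed pairs, $\mathcal L$ and the label noise are independent of one another and of $(\mathcal U,Z^0,Z)$. With $N=\binom n2$, this model contains the perfect rankings, noisy rankings and noisy comparisons of Xu et al.

The risk is $R(\widehat f,f)=\mathbb E\|\widehat f-f\|_P^2$, where $\|\cdot\|_P$ is the $L_2(P)$ norm. We write $\|\cdot\|_n$ for the empirical norm. The minimax risk is
$$\mathfrak M=\inf_{\widehat f}\ \sup R(\widehat f,f),$$
with the supremum over $f\in\mathcal F$, all $P$, and all permitted ways of generating $Z$.

**Definition 1.** A *ladder* of *gap* $\gamma>0$ consists of disjoint intervals of the form $[a,a+\gamma)$, called *rungs*, and points $x_1,\dots,x_D$, each assigned to a rung. We require that for every $\omega\in\{0,1\}^D$ some $f_\omega\in\mathcal F$ satisfies

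- $f_\omega(x_i)\in[a,a+\gamma/3)$ if $\omega_i=0$, and
- $f_\omega(x_i)\in[a+2\gamma/3,a+\gamma)$ if $\omega_i=1$,

where $[a,a+\gamma)$ is the rung of $x_i$. The *size* is $D\ge1$. The *width* $w$ is the largest number of points on one rung, and the *height* is $k=D/w$.

In (1), the supremum runs over all ladders of $\mathcal F$, with $D/0=\infty$ and $\sup\emptyset=0$.

Recall that $\operatorname{fat}_\gamma(\mathcal F)$ is the largest number of points at which $\mathcal F$ realizes every above/below pattern, with margin $\gamma$, relative to some fixed thresholds. Every ladder satisfies
$$\gamma<3,\qquad D\le\operatorname{fat}_{\gamma/6}(\mathcal F),\qquad k\le\min\{D,7/\gamma\}. \tag{2}$$
The second bound uses the rung midpoints as thresholds. The third holds because at most $1/\gamma+2$ rungs meet $[0,1]$.

### 2.2 Upper Bounds for the Ladder Regression Algorithm

Comparisons alone need not identify $f$. We show that they identify it approximately when supplemented by a short string of *hints*. The algorithm tries all strings and uses the labels to choose among them. Its subroutine Update is defined in Appendix A.1.

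> **Algorithm 1: Ladder Regression**
>
> 1. Resample the observed pairs to obtain $N$ i.i.d. uniform pairs.
> 2. Read each binary string $\sigma$ as two integers $B,\tau$ followed by at most $\tau$ hints. Form $\tau$ batches of $\lfloor N/\tau\rfloor$ pairs. Starting from $g=0\in[0,1]^n$, apply Update to each hint with a new batch. Call the result $g^\sigma$. Invalid strings give $g^\sigma=0$.
> 3. Choose $\widehat\sigma$ minimizing $\sum_{i\in\mathcal L}(y_i-g_i^\sigma)^2+8|\sigma|$, where $|\sigma|$ is the length.
> 4. Output $\widehat f\in\mathcal F$ minimizing $\|\widehat f-g^{\widehat\sigma}\|_n$ to within $1/n$.

For Step 1, put the observed pairs in random order. If $j$ distinct pairs have been used so far, repeat a uniformly chosen one with probability $j/\binom n2$, and otherwise take the next pair.

**Theorem 2.** *There is a constant $C$, depending only on $\lambda$, such that for every $\mathcal F$, every $P$ and every $f:\mathcal X\to[0,1]$, Algorithm 1 satisfies*
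$$R(\widehat f,f)\le C\ell^7\Phi+C\ell\inf_{h\in\mathcal F}\|h-f\|_P^2 .$$

**Remarks:** (1) The three entries of the minimum in (1) correspond to three ways of handling a ladder. We can ignore it, at cost $\gamma^2$. We can learn it from labels, at cost $D/m$. Or we can spend labels once per rung and use comparisons within rungs.

(2) The last option fails on a part of the distribution that is sampled too rarely (mass $D/n$), can be scrambled by the adversary (mass $\sqrt{k\nu}$), or receives too few comparisons (mass $\sqrt{kD/N}$).

(3) The algorithm does not use $\nu$, $\lambda$ or $P$.

**Proof Sketch.** Group the sample by the value of the current estimate $g$. We seek the points at which $f-g$ is large at its dominant scale. For each width $w$, a code of length $\widetilde O(D_w)$ identifies these points in all but $\widetilde O(D_w/w)$ groups, where $D_w$ is the largest size of a ladder of width at most $w$.

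Short codes can be included in the hint. If a long code is needed, it is needed only in the few groups missed by the code of half the width. The hint then gives just the number of target points in each such group, and comparisons determine which points they are. Either step reduces the squared error by a factor $1-c/\ell^3$. After $O(\ell^4)$ steps the hints have total length $O(\ell^6m\Phi)$, which $m$ labels can afford. ∎

### 2.3 Lower Bounds with Ordinal Data

**Theorem 3.** *There is a universal constant $c>0$ such that for every $\mathcal F$,*
$$\mathfrak M\ge c\,\Phi/\ell-1/m .$$
*If $\mathcal F$ is convex, then $\mathfrak M\ge c\,\Phi/\ell$. Both bounds hold even if $Z^0$ is a perfect ranking and $Z$ is required to be a ranking.*

Some additive term is unavoidable. The class consisting of the constants $0$ and $1$ has $\Phi\asymp1/m$, but its risk is exponentially small in $m$.

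**Proof Sketch.** Spread mass $p$ over a ladder, and put the rest on a point at which many of the functions $f_\omega$ are smallest. A comparison is then informative only if both points fall on the same rung and avoid that point. This has probability at most $p^2/k$. Each term of (1) gives a value of $p$ for which the data reveal only a small fraction of $\omega$. ∎

## 3 Consequences for Nonparametric and Linear Regression

### 3.1 When Do Comparisons Help?

**Corollary 4.** *If $N=0$, then $\Phi=\sup\min\{\gamma^2,D/m\}$. If $N=\binom n2$ and $\nu=0$, then, up to universal constants,*
$$\Phi\asymp\sup\min\{\gamma^2,k/m\}+\sup\gamma^2\min\{1,D/n\}.$$
*The first supremum in this display is at most $4m^{-2/3}$ for every class.*

No translation-invariant complexity measure can replace ladders here. On $\mathcal X=[D]$, let $\eta=1/(2D)$, and consider
$$\mathcal F_1=\{0,\eta\}^D,\qquad \mathcal F_2=\mathcal F_1+\big(2\eta(i-1)\big)_{i\le D}.$$
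These classes have the same fat-shattering dimensions, covering numbers and Rademacher averages. All ladders of $\mathcal F_1$ have height one, while $\mathcal F_2$ has a ladder of height $D$ and gap $6\eta/5$. With a perfect ranking and $m=n=D^3$, the first class has risk $\widetilde O(1/m)$ and the second has risk $\widetilde\Theta(m^{-2/3})$.

### 3.2 Classes of Polynomial Complexity

For $\alpha\ge1$, define
$$r_\alpha=m^{-2/3}+n^{-2/\alpha}+\min\left\{m^{-\frac2{2+\alpha}},\ \Big(\frac{\nu^\alpha}{m^3}\Big)^{\frac1{2\alpha+3}}+b_\alpha\right\},$$
where
$$b_\alpha=\begin{cases}m^{-\frac{3-\alpha}{3+\alpha}}N^{-\frac{\alpha}{3+\alpha}},&\alpha\le3,\\[2pt] N^{-\frac2{1+\alpha}},&\alpha\ge3.\end{cases}$$
Call $\mathcal F$ *$\alpha$-tall* if, for every sufficiently small $\gamma$, it has a ladder of gap $\gamma$ with $D\gtrsim\gamma^{-\alpha}$ and $k\gtrsim1/\gamma$. In this subsection, constants may depend on the class.

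**Corollary 5.** *If $\operatorname{fat}_\gamma(\mathcal F)\lesssim\gamma^{-\alpha}$, then $\Phi\lesssim r_\alpha$. If $\mathcal F$ is also $\alpha$-tall, then $\Phi\asymp r_\alpha$.*

**Proposition 6.** *The following convex classes satisfy both hypotheses, and hence have $\mathfrak M=\widetilde\Theta(r_\alpha)$.*

1. *The $[0,1]$-valued functions in a Hölder ball of smoothness $s\le d$ on $[0,1]^d$, with $\alpha=d/s$.*
2. *The functions $x\mapsto(1+\langle v,x\rangle)/2$, $\|v\|\le1$, on the unit ball of an infinite-dimensional separable Hilbert space, with $\alpha=2$.*

**Remarks:** (1) For Hölder classes, the corruption term equals $\sqrt\nu\,(m\sqrt\nu)^{-3s/(2d+3s)}$. It is polynomially smaller than the $\sqrt\nu$ of Xu et al. whenever $\sqrt\nu\ge m^{-2/3}$. For bounded comparison noise, their additional $n^{-1/2}$ term disappears.

(2) In Example 1, comparisons improve the rate from $m^{-1/2}$ to $m^{-2/3}$ even when $n=m$. Up to logarithms, the full improvement occurs exactly when $N\gtrsim m^{7/6}$ and $\nu\lesssim m^{-5/6}$.

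(3) Suppose $\alpha\ge3$, $\nu=0$, and unlabeled points are plentiful. Then MSE $\varepsilon^2$ requires either about $\varepsilon^{-2-\alpha}$ labels, or about $\varepsilon^{-3}$ labels and $\varepsilon^{-1-\alpha}$ comparisons. One random comparison is thus worth about $1/\varepsilon$ labels.

## 4 Discussion

The gaps, sizes and heights of its ladders determine how much a class gains from ordinal information. Several questions remain.

**Computation.** Algorithm 1 searches over exponentially many strings, and we have not optimized its constants or logarithms. An efficient version for convex classes would be valuable.

**Fixed designs.** The upper bound holds for every $P$, but the lower bound chooses $P$. Particular designs may allow faster rates. We do not claim that the dependence on $\nu$ is sharp for the uniform design.

**Adaptive queries.** Our labels and pairs are chosen at random. A characterization for adaptive choices would also have to measure the difficulty of searching for rare points.

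## Appendix A. Detailed Proofs

### A.1 Proof of Theorem 2

Write $h_i=h(X_i)$. In this section, $c$ and $C$ denote positive constants depending only on $\lambda$. "Dyadic" means an integer power of two.

**Codes.** Fix the sample, $\delta\in(0,1]$, and integers $Q\ge2$ and $w\ge1$. For $u\in\mathbb Z$, *cell $u$* is $[u\delta,(u+1)\delta)$. A *duel* is a triple $(i,u,v)$ with $i\in[n]$ and $2\le v-u\le Q$.

Let $D_w$ be the largest size of a ladder on the sample points with width at most $w$ and gap in $[3\delta,(Q+1)\delta]$, or zero if there is none. Put $\ell_\delta=\log(en/\delta)$.

**Lemma 7.** *There is a set of at most $\exp(C_QD_w\ell_\delta^2)$ codes, determined by $\mathcal F$, the sample and $(\delta,Q,w)$, with the following properties. Here $C_Q$ depends only on $Q$.*

1. *Each code names a winner, $u$ or $v$, for every duel $(i,u,v)$.*
2. *Each code declares at most $C_QD_w\ell_\delta/w$ cells to be lost, and none if $w>n$.*
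3. *Every $h\in\mathcal F$ has a code such that, whenever neither $u$ nor $v$ is lost and $h_i$ lies in one of them, that cell wins $(i,u,v)$.*

We fix one such code for each $h$ and call it the code of $h$.

**The Update subroutine.** The inputs are $g\in[0,1]^n$, a dyadic $B\ge2$, a batch of pairs, and a hint. The hint begins with a sign, a dyadic $\theta\le1$, an integer $t\in[B^2/2,B^2)$, and a width $w\in\{1,2,4,\dots,\bar w\}$. Here $\bar w$ is the first power of two exceeding $n$. We first describe the positive sign.

Use Lemma 7 with $\delta=\theta/B^2$ and $Q=2B^3$. *Group $j$* is $G_j=\{i:g_i\in\text{cell }j\}$, and $G_J=\bigcup_{j\in J}G_j$.

- A code *covers* group $j$ if no cell in $[j-B^3,j+B^3]$ is lost.
- A code *selects* $i\in G_j$ if some $v\in(j+t,j+B^3]$ wins $(i,u,v)$ for every $u\in[j-B^3,j+t)$.

The rest of the hint determines a set $U\subseteq[n]$ in one of two ways.

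*Type I.* The hint gives a code. Then $U$ consists of the indices that it selects in the groups that it covers.

*Type II.* The hint gives a set $J$ of groups and a count for each $j\in J$. The *candidates* are the subsets of $G_J$ selected by some code and having these counts. For two candidates, let
$$W(U',U'')=\bigcup_{j\in J}\big((U'\setminus U'')\cap G_j\big)\times\big((U''\setminus U')\cap G_j\big).$$
Sum $Z_{ii'}$ over the batch pairs that can be oriented as $(i,i')\in W(U',U'')$. We say that $U'$ *beats* $U''$ if this sum is positive. Two candidates cannot beat each other. The *radius* of $U'$ is the largest $|U'\triangle U''|$ over candidates $U''$ that beat it, or zero if there are none. Take $U$ to be a candidate of least radius.

Update returns $g+(\theta/4)\mathbf 1_U$, clipped to $[0,1]$. For the negative sign, reflect the two ranges of cells about $j$, replace $Z$ by $-Z$, and subtract $(\theta/4)\mathbf 1_U$ instead.

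We need four further lemmas.

**Lemma 8.** *With probability at least $1-n^{-6}$, all nonempty $V,V'\subseteq[n]$ with $\min_{V}f_i>\max_{V'}f_i$ satisfy*
$$\sum_{(i,i')\in V\times V'}Z^0_{ii'}\ge\lambda|V||V'|-\frac{2\ell}{\lambda}(|V|+|V'|).$$

**Lemma 9.** *Let $B$ be the least dyadic number that is at least $2^{21}/\lambda$. There are $c_1\in(0,1)$ and $K\ge1$, depending only on $\lambda$, such that the following holds with $\tau=\lceil\ell^4/c_1\rceil$.*

*Suppose $\Phi\ge1/m$, and fix $(\mathcal U,Z^0,Z)$ in the event of Lemma 8. Let $h\in\mathcal F$ and $g\in[0,1]^n$ satisfy*
$$\mathcal E:=\|h-g\|_n^2\ge K\big(\ell^7\Phi+\ell\|f-h\|_n^2\big). \tag{3}$$
*Then there is a hint of at most $C\ell^2m\Phi$ bits for which the updated vector $g'$ satisfies $\|h-g'\|_n^2\le(1-c_1/\ell^3)\mathcal E$, with probability at least $1-n^{-3}$ over a fresh batch of $\lfloor N/\tau\rfloor$ pairs.*

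**Lemma 10.** *Conditionally on everything except $\mathcal L$ and the label noise,*
$$\mathbb E\|g^{\widehat\sigma}-f\|_n^2\le\inf_\sigma\Big\{\tfrac94\|g^\sigma-f\|_n^2+\frac{18|\sigma|+7}{m}\Big\}.$$

**Lemma 11.** *For each $h\in\mathcal F$,*
$$\mathbb E\sup_{h'\in\mathcal F}\big(\|h'-h\|_P^2-300\|h'-h\|_n^2\big)\le C\ell^3\Phi+25/n^2 .$$

We first deduce the theorem. Fix $h\in\mathcal F$, and let $\Delta$ be the diameter of $\mathcal F$ in the supremum norm. Two functions differing by $u>0$ at a point give a ladder of size one and gap $6u/5$. Hence $\Phi\ge\min\{\Delta^2,1/m\}$. If $\Phi<1/m$, then $\|\widehat f-h\|_P^2\le\Delta^2\le\Phi$ and we are done.

Suppose $\Phi\ge1/m$. Start from $g=0$ and apply Lemma 9 for as long as (3) holds. Each batch is independent of the current $g$, given $(\mathcal U,Z^0,Z)$. Since $(1-c_1/\ell^3)^\tau<1/n\le\Phi$, at most $\tau$ successful updates are needed. So, except with probability $\tau n^{-3}+n^{-6}$, some string satisfies
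$$|\sigma|\le C\ell^6m\Phi,\qquad \|g^\sigma-h\|_n^2\le K\big(\ell^7\Phi+\ell\|f-h\|_n^2\big).$$
On the exceptional event, use the empty string in Lemma 10. This gives
$$\mathbb E\|g^{\widehat\sigma}-h\|_n^2\le C\ell^7\Phi+C\ell\|f-h\|_P^2 .$$
Step 4 ensures $\|\widehat f-h\|_n\le2\|g^{\widehat\sigma}-h\|_n+1/n$. Lemma 11 and the triangle inequality finish the proof. ∎

#### A.1.1 Proof of Lemma 7

Associate with $(u,v)$ the rung $[u\delta,(v+1)\delta)$. Its bottom third contains cell $u$ and its top third contains cell $v$. Group these rungs by $v-u$ and by the residue of $u$ modulo $v-u+1$. This gives at most $(Q+1)^2$ families of disjoint rungs of equal length. We construct a code for each family and concatenate the results. Duels whose rung misses $[0,1]$ get an arbitrary winner.

Fix a family, and let $q\le3/\delta$ be the number of its rungs that meet $[0,1]$. A *site* is a pair $z=(i,I)$, with $I$ one of these rungs. Put $h[z]=0$ if $h_i$ is in the bottom third of $I$, put $h[z]=1$ if it is in the top third, and leave $h[z]$ undefined otherwise.

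For $\mathcal H\subseteq\mathcal F$ and nonnegative integer capacities $\kappa=(\kappa_I)$, let $S(\mathcal H,\kappa)$ count the sets of sites that have at most $\kappa_I$ sites on each rung $I$ and on which $\mathcal H$ realizes every binary pattern. The empty set counts if $\mathcal H\ne\emptyset$. When all capacities equal $w$, each nonempty counted set is a ladder of width at most $w$. Therefore
$$S(\mathcal F,(w,\dots,w))\le(nq+1)^{D_w}.$$

Let $z=(i,I)$ with $\kappa_I\ge1$. Let $\mathcal H_b=\{h'\in\mathcal H:h'[z]=b\}$, and obtain $\kappa'$ by reducing $\kappa_I$ by one. Then
$$S(\mathcal H,\kappa)\ge S(\mathcal H_0,\kappa')+S(\mathcal H_1,\kappa'). \tag{4}$$
Indeed, every set counted on the right omits $z$ and is counted on the left. If it is counted twice on the right, its union with $\{z\}$ is also counted on the left.

To encode $h$, scan the sites in a fixed order, starting with $\mathcal H=\mathcal F$ and all capacities equal to $w$. Skip a site if its rung has capacity zero. Otherwise guess the $b$ that maximizes $S(\mathcal H_b,\kappa')$, taking $b=0$ in a tie. If $h[z]=1-b$, record $z$, correct the guess, and replace $(\mathcal H,\kappa)$ by $(\mathcal H_{1-b},\kappa')$.

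The function $h$ stays in $\mathcal H$, so $S\ge1$ throughout. By (4), each recorded site at least halves $S$. Thus at most $D_w\log_2(nq+1)$ sites are recorded. The recorded set determines the whole scan, so there are at most $(nq+1)^{D_w\log_2(nq+1)}$ outcomes.

Use the corrected guesses as winners, with $0$ meaning the lower cell, and use $0$ at skipped sites. Declare lost the two end cells of every rung whose capacity reaches zero. At most $D_w\log_2(nq+1)/w$ rungs do so, and none does if $w>n$. On every other rung, the corrected guess equals $h[z]$ wherever $h[z]$ is defined. ∎

#### A.1.2 Proof of Lemma 8

Condition on $\mathcal U$. The sum has mean at least $2\lambda|V||V'|$. Put $b=2\ell(|V|+|V'|)/\lambda$. By Hoeffding's inequality, the bound fails with probability at most
$$\exp\Big(-\frac{(\lambda|V||V'|+b)^2}{2|V||V'|}\Big)\le e^{-2\lambda b}=e^{-4\ell(|V|+|V'|)}.$$
A union bound gives total probability at most $\big(\sum_{j\ge1}n^je^{-4\ell j}\big)^2\le n^{-6}$. ∎

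#### A.1.3 Proof of Lemma 9

The constants $c$, $C$ and $c_1$ below do not depend on $K$, which is chosen last.

**Step 1: The dominant scale.** Put $r=h-g$. Choose a dyadic $\theta\le1$ maximizing $\theta^2n_\theta$, where $n_\theta=\#\{i:|r_i|\ge\theta\}$. Then
$$\#\{i:|r_i|\ge x\}\le n_\theta\theta^2/x^2\quad\text{for every dyadic }x. \tag{5}$$
Summing over the dyadic ranges above $1/n$ gives $n\mathcal E\le1/n+C\ell n_\theta\theta^2$. Since $n\mathcal E\ge1$ by (3),
$$n_\theta\theta^2\ge cn\mathcal E/\ell. \tag{6}$$
In particular $\theta^2\ge cK\ell^6\Phi$. With $\delta=\theta/B^2$, it follows that $\ell_\delta\le C\ell$, and that $9\delta^2>\Phi$ when $K$ is large.

We assume that at least $n_\theta/2$ indices have $r_i\ge\theta$. The other case is the mirror image and uses the negative sign.

Let $e_i=\lfloor h_i/\delta\rfloor-\lfloor g_i/\delta\rfloor$, so that $|e_i\delta-r_i|<\delta$. An index with $e_i\ge B^2/2$ has $r_i\ge\theta/4$, and by (5) there are at most $16n_\theta$ of these. Choose an integer $t\in[B^2/2,B^2)$ such that at most $32n_\theta/B^2$ indices have $e_i=t$. Define the target set and the exceptional set by
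$$T=\{i:e_i>t\},\qquad O=\{i:\ e_i=t\ \text{ or }\ |e_i|>B^3\ \text{ or }\ |f_i-h_i|>\delta/2\}.$$
Then $|T|\ge n_\theta/2$ and $r_i>\theta/2$ on $T$. Also $|r_i|\le2B\theta$ whenever $|e_i|\le B^3$. We will use two facts.

- **(F1)** If $i\in T\setminus O$ and $i'\notin T\cup O$ are in the same group, then $f_i>f_{i'}$. This holds because $e_i-e_{i'}\ge2$, so $h_i-h_{i'}>\delta$.
- **(F2)** In a group that it covers, the code of $h$ selects $i\notin O$ exactly when $i\in T$. This holds because the cell of $h_i$ lies in one of the two ranges in the selection rule and beats every cell in the other.

Give index $i$ the weight $\mu_i=1+|r_i|/(B\theta)$. We bound the weight of $O$ in three parts.

- The indices with $e_i=t$ each have weight at most $2$, for a total of at most $64n_\theta/B^2$.
- The indices with $|e_i|>B^3$ have $|r_i|>B\theta$. By (5), there are at most $n_\theta/B^2$ of them, and their $|r_i|$ sum to at most $4n_\theta\theta/B$. Their weight is at most $5n_\theta/B^2$.
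- The remaining indices each have weight at most $3$. Their number is at most $4n\|f-h\|_n^2/\delta^2$, which is at most $n_\theta/B^2$ for large $K$ by (3) and (6).

Thus $\mu(O)\le72n_\theta/B^2$.

**Step 2: A sufficient condition for progress.** Write $T_J=T\cap G_J$ and $T_j=T\cap G_j$. Call a set $J$ of groups *clean* if $T_J\ne\emptyset$ and
$$\mu(O\cap G_J)\le600|T_J|/B^2. \tag{7}$$
Any $J$ with $|T_J|\ge n_\theta/8$ is clean. A nonempty set of individually clean groups is clean. The individually unclean groups together contain fewer than $n_\theta/8$ points of $T$.

Suppose that $J$ is clean, that $U\subseteq G_J$, and that
$$|T_J|\ge cn_\theta/\ell^2,\qquad |U\triangle T_J|\le|T_J|/(20B). \tag{8}$$
Split $U$ into its points in $T$, its other points outside $O$, and its other points in $O$. This gives
$$\sum_{i\in U}r_i\ge\theta|T_J|\Big(\frac{19}{40}-\frac1{10}-\frac{600}B\Big)\ge\frac{\theta|T_J|}3 .$$
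Also $|U|\le1.05|T_J|$, and clipping cannot increase the error. Therefore
$$n\|h-g'\|_n^2\le n\mathcal E-\frac\theta2\sum_{i\in U}r_i+\frac{\theta^2|U|}{16}\le n\mathcal E-\frac{\theta^2|T_J|}{10}.$$
By (6) and (8), this is at most $(1-c_1/\ell^3)n\mathcal E$, which fixes $c_1$. It remains to achieve (8) with a short hint.

**Step 3: Choosing the hint.** Every ladder in the definition of $D_w$ has $\gamma^2\ge9\delta^2>\Phi$. So (1) implies that it satisfies either $D\le m\Phi$ or
$$k\le m\Phi\quad\text{and}\quad\gamma^2\Big(\frac Dn+\sqrt{k(\nu+D/N)}\Big)\le\Phi. \tag{9}$$
At width one we have $k=D$, so $D_1\le m\Phi$. Let $w_*$ be the largest dyadic width up to $\bar w$ with $D_{w_*}\le m\Phi$.

Suppose first that the groups covered by the width-$w_*$ code of $h$ contain at least $n_\theta/8$ points of $T$. Let $J$ be the set of these groups, and give this code as a Type I hint. It takes at most $C\ell^2m\Phi$ bits. The set $J$ is clean, and $U\triangle T_J\subseteq O\cap G_J$ by (F2). So (7) gives (8).

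Otherwise, the clean groups not covered at width $w_*$ contain at least $n_\theta/4$ points of $T$. Assign to each such group the least dyadic $w>w_*$ at which the code of $h$ covers it. This exists because nothing is lost at width $\bar w$. There are $O(\ell)$ widths and $O(\ell)$ dyadic ranges for $|T_j|$. Hence there are a width $w$, a number $a$, and a set $J$ of clean groups assigned to $w$ such that
$$a\le|T_j|<2a\quad(j\in J),\qquad |T_J|\ge cn_\theta/\ell^2 .$$

Let $(\gamma,D,k)$ be the parameters of a ladder attaining $D_w$. Then $D>m\Phi$, so (9) holds. In particular $N>0$. Also $k\ge D/w$. No group in $J$ is covered at width $w/2$, so Lemma 7 gives
$$|J|\le CD_{w/2}\ell/w\le Ck\ell. \tag{10}$$

Let $\widetilde T\subseteq G_J$ be the set selected by the width-$w$ code of $h$. Give $J$ and the counts $|\widetilde T\cap G_j|$ as a Type II hint of width $w$. By (9) and (10), it takes at most $C\ell^2m\Phi$ bits. There are at most $\exp(CD\ell^2)$ candidates, and $\widetilde T$ is one of them.

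Put $\rho=|T_J|/(80B)$. By (F2) and (7), $|\widetilde T\triangle T_J|\le2\rho$. So (8) holds if the chosen candidate satisfies $|U\triangle\widetilde T|\le2\rho$. From (3), (6), (9) and $\theta\le B^2\gamma$, we obtain
$$\frac\rho n\ge\frac{c\,\mathcal E}{\ell^3\theta^2}\ge cK\ell^4\Big(\frac Dn+\sqrt{k(\nu+D/N)}\Big). \tag{11}$$

**Step 4: The comparisons identify the target.** Fix a candidate $U'$ with $|U'\triangle\widetilde T|>2\rho$. Since the two candidates have the same counts, we may define
$$b_j=|(\widetilde T\setminus U')\cap G_j|=|(U'\setminus\widetilde T)\cap G_j|,\qquad A=\sum_{j\in J}b_j>\rho .$$
Let $W=W(\widetilde T,U')$. By Cauchy–Schwarz, (10) and (11),
$$|W|=\sum_jb_j^2\ge\frac{A\rho}{|J|}\ge\frac{\rho^2}{|J|}\ge cK^2\ell^7n^2\Big(\nu+\frac DN\Big). \tag{12}$$

Let $W_O$ be the set of pairs in $W$ with an endpoint in $O$. Each group in $J$ is clean, so $|O\cap G_j|\le1200a/B^2$. Moreover $a\le|T_J|/|J|=80B\rho/|J|$. Hence
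$$|W_O|\le\sum_jb_j|O\cap G_j|\le\frac{96000A\rho}{B|J|}\le\frac{96000}{B}|W|.$$

By (F1), Lemma 8 applies to each nonempty rectangle of $W\setminus W_O$. Accounting also for $W_O$ and for the adversary,
$$\sum_{(i,i')\in W}Z_{ii'}\ge\lambda|W|-2|W_O|-\frac{4A\ell}\lambda-2\nu n^2 .$$
Each subtracted term is at most $\lambda|W|/6$ when $K$ is large:

- For the first, this follows from the choice of $B$.
- For the second, $A\ell/|W|\le|J|\ell/\rho\le C/K$, by (10), (11) and $k\le D$.
- For the third, it follows from (12).

So the sum is at least $\lambda|W|/2$.

Let $\pi=|W|/\binom n2$. Each batch pair contributes to the test an independent variable in $[-1,1]$ with mean at least $\lambda\pi/2$ and second moment $\pi$. By (12), $N\pi\ge cK^2\ell^7D$. For large $K$ this implies $N\ge\tau$, so the batch has at least $N/(2\tau)$ pairs. Bernstein's inequality now gives
$$\mathbb P(\widetilde T\text{ does not beat }U')\le\exp(-cN\pi/\tau)\le\exp(-cK^2\ell^3D).$$

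Take a union bound over the candidates. For large $K$, with probability at least $1-n^{-3}$, the set $\widetilde T$ beats every candidate at distance greater than $2\rho$ from it. Its radius is then at most $2\rho$, while every such candidate has radius greater than $2\rho$. The chosen candidate is therefore within $2\rho$ of $\widetilde T$. ∎

#### A.1.4 Proof of Lemma 10

The vectors $u^\sigma=g^\sigma-f\in[-1,1]^n$ do not depend on $\mathcal L$ or the label noise. Put
$$L_\sigma=\sum_{i\in\mathcal L}\big((u_i^\sigma)^2-2\epsilon_iu_i^\sigma\big).$$
Integrate over the noise. Then use Maclaurin's inequality for the random subset, and the bound $e^{-x/8}\le1-x/9$ on $[0,1]$:
$$\mathbb Ee^{-L_\sigma/4}=\mathbb E\prod_{i\in\mathcal L}e^{-(u_i^\sigma)^2/8}\le\Big(\frac1n\sum_ie^{-(u_i^\sigma)^2/8}\Big)^m\le e^{-m\|u^\sigma\|_n^2/9}.$$
Since $\sum_\sigma e^{-2|\sigma|}<2$, Jensen's inequality gives
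$$\mathbb E\Big[\frac m9\|u^{\widehat\sigma}\|_n^2-\frac{L_{\widehat\sigma}}4-2|\widehat\sigma|\Big]\le\log2 .$$
For any fixed $\sigma$ we have $L_{\widehat\sigma}+8|\widehat\sigma|\le L_\sigma+8|\sigma|$ and $\mathbb EL_\sigma=m\|u^\sigma\|_n^2$. The lemma follows. ∎

#### A.1.5 Proof of Lemma 11

By Jensen's inequality, we may replace $\|\cdot\|_P$ by the empirical norm of an independent second sample of size $n$. Pair the two samples and condition on the $n$ unordered pairs. Each pair is then split between the samples by an independent fair coin.

Let $\delta$ range over the dyadic numbers in $[\delta_0,1]$, where $\delta_0\in(1/(2n),1/n]$ is dyadic. Apply Lemma 7 to the $2n$ points with $Q=3$ and $w=2n+1$. A ladder on these points with $\gamma\ge3\delta$ has $D\le2n$ and $\gamma<3$, so
$$\Phi\ge\min\{\gamma^2,D/m,\gamma^2D/n\}\ge\gamma^2D/(9n)\ge\delta^2D/n .$$
Partition $\mathcal F$ according to its codes at all dyadic scales in $[\delta,1]$. Summing a geometric series, the number $M_\delta$ of parts satisfies $\log M_\delta\le C\ell^2n\Phi/\delta^2$.

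Two functions in one part have cell indices differing by at most one, at every point and each of these scales. This is clear at scale $1$. If it holds at one scale, the difference at the next is at most three. A difference of two or three is impossible, because both cells would win the same duel. Hence functions in one part differ by less than $2\delta$ at all $2n$ points.

Choose a representative of each part. Let $S_\delta(h')$ be the set of points at which the representative of $h'$ differs from $h$ by at least $3\delta$. Then
$$\{|h'-h|\ge5\delta\}\subseteq S_\delta(h')\subseteq\{|h'-h|\ge\delta\}.$$
For $x\in[0,1]$,
$$x^2\le25\delta_0^2+100\sum_\delta\delta^2\,\mathbb I[x\ge5\delta],\qquad \sum_\delta\delta^2\,\mathbb I[x\ge\delta]\le\tfrac43x^2 .$$
Let $a(S)$ and $b(S)$ count the points of $S$ in the second and first samples, respectively. The supremum to be bounded is thus at most
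$$\frac{25}{n^2}+\frac{100}n\sum_\delta\delta^2\max_{h'}\big[a(S_\delta(h'))-2b(S_\delta(h'))\big].$$
For fixed $S$ we have $\mathbb Ee^{(a(S)-2b(S))/3}\le1$, since each pair contributes a factor $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2<1$. So each maximum has expectation at most $3\log M_\delta$. There are $O(\ell)$ scales, which proves the lemma. ∎

### A.2 Proof of Theorem 3

**Lemma 12.** *There is a universal $C_0$ with the following property. Consider a ladder with $D\ge C_0\ell$, and let*
$$0<p\le\tfrac1{16}\min\{1,D/(m\gamma^2)\}.$$
*Suppose that the width is one, or that*
$$p\le\tfrac1{16}\max\{D/(n\ell),\ \sqrt{k\nu},\ \sqrt{kD/N}\}.$$
*Then $\mathfrak M\ge p\gamma^2/576$.*

We first deduce the theorem. If $\Phi\le4C_0\ell/m$, the general bound is trivial for $c\le1/(4C_0)$. Otherwise, take a ladder whose value in (1) is at least $\Phi/2$. It has $D\ge C_0\ell$, and at least one of
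$$\min\{\gamma^2,k/m\},\qquad\min\Big\{\gamma^2,\ \frac Dm,\ \gamma^2\Big(\frac Dn+\sqrt{k(\nu+D/N)}\Big)\Big\}$$
is at least $\Phi/4$.

In the first case, keep one point on each occupied rung. This leaves a ladder of width one and size at least $k\ge C_0\ell$. In the second case, keep the whole ladder. In both cases, Lemma 12 with the largest permitted $p$ gives $\mathfrak M\ge c\Phi/\ell$.

It remains to treat convex $\mathcal F$ when $\Phi\le4C_0\ell/m$. Let $\Delta$ be its diameter in the supremum norm. By convexity, two of its functions differ by exactly $u=\min\{\Delta/2,m^{-1/2}\}$ at some point. Put all the mass on that point and break ties by index. The two data distributions have Kullback–Leibler divergence at most $1/2$, so Le Cam's method gives $\mathfrak M\ge cu^2$. Every ladder has $\gamma<3\Delta$, so $\Phi\le9\Delta^2$. Hence $u^2\ge c\Phi/\ell$. ∎

#### A.2.1 Proof of Lemma 12

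For each $\omega$, record a ladder point at which $f_\omega$ is smallest. Record also which of $\lceil\sqrt m\rceil$ equal subintervals of $[0,1]$ contains this smallest value. By pigeonholing, there are a ladder point $x_*$ and a set $\Omega\subseteq\{0,1\}^D$ with
$$|\Omega|\ge2^D/(D\lceil\sqrt m\rceil)$$
such that $x_*$ minimizes every $f_\omega$, $\omega\in\Omega$, on the ladder, and the values $f_\omega(x_*)$ differ by at most $m^{-1/2}$.

Draw $\omega$ uniformly from $\Omega$, and fix $\omega_0\in\Omega$. Let $P$ put mass $1-p$ on $x_*$ and spread mass $p$ uniformly over the ladder. Let $Z^0$ be the true ranking, with ties broken by placing copies of $x_*$ lowest and then by index.

Let $\mathcal D$ consist of $\mathcal U$, $\mathcal L$ and the set of observed pairs. It is independent of $\omega$. Comparing the Gaussian labels with those under $\omega_0$ gives
$$I(\omega;\text{data})\le\tfrac12(mp\gamma^2+1)+H,$$
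where $H$ is the entropy of the observed answers given $\mathcal D$.

Call a pair *sensitive* if its points are distinct, lie on the same rung, and both differ from $x_*$. The answers on all other pairs do not depend on $\omega$. A given pair is sensitive with probability at most $p^2/k$. We show that $H\le D/16$ under each hypothesis of the lemma. The adversary acts only in the last case.

- If the width is one, no pair is sensitive and $H=0$.
- If $p\le D/(16n\ell)$, note that the ranking is determined by the order of the samples other than $x_*$. So $H\le pn\log n\le D/16$.
- If $p\le\sqrt{kD/N}/16$, then $H\le Np^2/k\le D/16$.
- If $p\le\sqrt{k\nu}/16$, the adversary substitutes the ranking of $f_{\omega_0}$ whenever at most $\nu n^2$ pairs are sensitive. This event depends only on $\mathcal U$, and by Markov's inequality it fails with probability at most $1/16$. So $H\le\frac1{16}\log|\Omega|\le D/16$.

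For $C_0$ large, it follows that $I(\omega;\text{data})+\log2\le D/8$.

By Hoeffding's inequality, a Hamming ball of radius $D/8$ has at most $V=2^De^{-9D/32}$ points. For $C_0$ large, $\log(|\Omega|/V)\ge D/4$. Given an estimator $\widehat f$, estimate $\omega_i$ by comparing $\widehat f(x_i)$ with the midpoint of its rung. By Lemma 13, more than $D/8$ of these estimates are wrong with probability at least $1/2$. Each wrong estimate contributes at least $(p/D)(\gamma/6)^2$ to the loss. The risk is therefore at least $p\gamma^2/576$. ∎

### A.3 Proofs of Corollaries 4 and 5

The case $N=0$ is immediate. If $N=\binom n2$ and $\nu=0$, then $\sqrt{kD/N}\le2D/n$. The value of a ladder in (1) is therefore at most
$$\min\{\gamma^2,k/m\}+3\gamma^2\min\{1,D/n\}.$$
By (2) and $m\le n$, it is at least $\min\{\gamma^2,k/m\}$ and at least $\gamma^2\min\{1,D/n\}/9$. Finally, $\min\{\gamma^2,7/(\gamma m)\}\le(7/m)^{2/3}$. This proves Corollary 4.

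For Corollary 5, the expression in (1) is nondecreasing in $D$ and $k$. Up to constants we may substitute $D=\gamma^{-\alpha}$ and $k=1/\gamma$, using (2) for the upper bound and tallness for the lower bound. We may also treat the summands of its third entry separately. So we must evaluate
$$\sup_{\gamma}\ \min\{\gamma^2,\ \gamma^{-\alpha}/m,\ \psi(\gamma)\}$$
for four functions $\psi$. Gaps bounded away from zero contribute $O(1/m)$, which is absorbed by $m^{-2/3}$. Locating the crossings of these monotone functions gives the following orders, up to that term.

| $\psi(\gamma)$ | Supremum |
|---|---|
| $1/(\gamma m)$ | $m^{-2/3}$ |
| $\gamma^{2-\alpha}/n$ | $n^{-2/\alpha}$ |
| $\gamma^{3/2}\sqrt\nu$ | $\min\{m^{-2/(2+\alpha)},(\nu^\alpha/m^3)^{1/(2\alpha+3)}\}$ |
| $\gamma^{(3-\alpha)/2}/\sqrt N$ | $\min\{m^{-2/(2+\alpha)},b_\alpha\}$ |

Their sum has order $r_\alpha$. ∎

### A.4 Proof of Proposition 6

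Suppose that on $D$ points the class contains every vector $(z_i+2\gamma\omega_i/3)_{i\le D}$, and that every interval of length $\gamma$ contains $O(\gamma D)$ of the $z_i$. Consider three tilings of the line by intervals of length $\gamma$, offset by $\gamma/3$. In one of them, at least $D/3$ of the $z_i$ lie in bottom thirds. The corresponding points form a ladder of height $\gtrsim1/\gamma$. To prove tallness, it thus suffices to construct such vectors with $D\asymp\gamma^{-\alpha}$.

**Hölder classes.** The supremum-norm metric entropy is $O(\gamma^{-d/s})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). This gives the same bound on $\operatorname{fat}_\gamma$.

For tallness, divide the cube into $D=q^d$ equal subcubes, with $q=\lfloor c\gamma^{-1/s}\rfloor$. Choose a point $x_i$ in the concentric half-size cube of each. Each slab perpendicular to the first axis contains $q^{d-1}$ of these points, so we can make all first coordinates $1/(2D)$-separated.

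Start with a small positive multiple of the first coordinate, and let $z_i$ be its value at $x_i$. At each $x_i$ with $\omega_i=1$, add a smooth nonnegative bump of radius $1/(4q)$ and height $2\gamma/3$. The bumps have disjoint supports, and the resulting functions lie in the class when $c$ and $\gamma$ are small. An interval of length $\gamma$ contains $O(1+\gamma D)$ of the $z_i$. This is $O(\gamma D)$ because $s\le d$.

**Linear predictors.** If $D$ points are $\gamma$-shattered, averaging over independent random signs $\xi_i$ gives
$$\gamma D\le\tfrac12\,\mathbb E\Big\|\sum_i\xi_ix_i\Big\|\le\tfrac12\sqrt D .$$
Hence $\operatorname{fat}_\gamma\le1/(4\gamma^2)$.

For tallness, take $D=\lfloor1/(8\gamma^2)\rfloor$ and orthonormal vectors $\mathbf e_0,\dots,\mathbf e_D$. Put
$$x_i=\frac{(i/D)\mathbf e_0+\mathbf e_i}{\sqrt2},\qquad v_\omega=\frac{\mathbf e_0}{\sqrt2}+\frac{4\sqrt2\,\gamma}3\sum_i\omega_i\mathbf e_i .$$
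All these vectors have norm at most one. The function value at $x_i$ is $\frac12+\frac{i}{4D}+\frac23\gamma\omega_i$, as required. ∎

## Appendix B. Auxiliary Technical Results

We use the distance-based form of Fano's inequality (see Duchi and Wainwright, 2013).

**Lemma 13.** *Let $\omega$ be uniform on $\Omega\subseteq\{0,1\}^D$. Suppose every Hamming ball of radius $t$ contains at most $V<|\Omega|$ points. Then every estimate $\widehat\omega\in\{0,1\}^D$ satisfies*
$$\mathbb P\big(d_H(\widehat\omega,\omega)\le t\big)\le\frac{I(\omega;\text{data})+\log2}{\log(|\Omega|/V)}.$$

**Proof.** Let $a$ be the probability on the left. If $\omega$ and the data were independent, the same event would have probability at most $V/|\Omega|$. Data processing for Kullback–Leibler divergence gives $I(\omega;\text{data})\ge a\log(|\Omega|/V)-\log2$. ∎
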